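\documentclass[runningheads]{llncs}

\usepackage[british]{babel}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink]{cleveref}

\begin{document}
\title{Best Confidence of Random Projections\\ by Transposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Best Confidence by Transposition}
\institute{}
\maketitle

\begin{abstract}
Among all random linear maps from $\mathbb{R}^m$ to $\mathbb{R}^n$, a rescaled random orthogonal projection is the least likely to distort the length of a worst-case input, and its error probability is a Beta integral. The known proofs, due to Naor and to Skorski, diagonalize the competing matrix and then factor the uniform measure on the sphere in the resulting coordinates.

This note proves the full theorem with neither step. We move the matrix to the other side of an inner product and apply the Cram\'er--Wold theorem. One line of computation shows that, on a uniformly random input, every matrix changes length in the same way as a randomly scaled projection.

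The same argument covers arbitrary loss functions, and shows that optimal matrices must have orthogonal rows of equal length.
\end{abstract}

\section{Introduction}

\subsection{Background}

The lemma of Johnson and Lindenstrauss~\cite{JL} allows one to reduce the dimension of data without looking at it. In its distributional form (DJL), it provides a random $n\times m$ matrix $A$ for which the \emph{distortion probability}
\begin{align}\label{eq:djl}
\delta(A,x)\triangleq\mathbb{P}_A\left[\,\left|\|Ax\|^2-\|x\|^2\right|>\epsilon\|x\|^2\,\right]
\end{align}
is at most $2\exp(-\Omega(n\epsilon^2))$ at every $x\in\mathbb{R}^m$. All norms here are Euclidean.

The smallest achievable value of $\sup_x\delta(A,x)$ is known exactly~\cite{Naor,Skorski}. Evaluating \eqref{eq:djl} for the optimal matrix is easy, and the work lies in showing that no other matrix does better. Our aim is to make this second half as easy as the first.

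\subsection{Related Work}

The statement we prove is the main theorem of Skorski~\cite{Skorski}. The optimality of rescaled orthogonal projections was obtained earlier, in a different parametrization, by Naor~\cite[Proposition~35]{Naor}. Before that, Jayram and Woodruff~\cite{JW} and Kane, Meka and Nelson~\cite{KMN} had shown that the exponent $n\epsilon^2$ has the right order, and Burr, Gao and Knoll~\cite{BGK} had found the asymptotically sharp constant.

The lower bounds in \cite{KMN,BGK,Naor,Skorski} share one plan. They fix $A$, draw the input $X$ uniformly from the sphere, and then
\begin{enumerate}
\item[(i)] pass to coordinates adapted to $A$, using its kernel or its singular value decomposition (SVD);
\item[(ii)] split the component of $X$ seen by $A$ into a length and a direction, and show that the two are independent.
\end{enumerate}
Step (ii) can be done by a Jacobian, by polar coordinates or by properties of the Dirichlet distribution. These versions differ in length, but each needs both steps. Our proof keeps the uniform input and removes (i) and (ii).

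The tools that we use instead are classical. Rotation-invariant laws were studied through their marginals by Schoenberg~\cite{Schoenberg} and Eaton~\cite{Eaton}. Trading a norm for an inner product with a random vector is a familiar device for moment inequalities (see~\cite{Pinelis}), and reading the resulting bilinear form from both sides is used for tail bounds by Hsu, Kakade and Zhang~\cite{HKZ}. To our knowledge, these ideas have not been used to prove the present theorem.

For the minimax optimality of random orthogonal embeddings in regression and low-rank approximation, see Epperly and Webber~\cite{EW}.

\section{Results}

\subsection{Main Result: Best Confidence with a Short Proof}

The quantity of interest is
\begin{align}\label{eq:minmax}
\delta^{\mathrm{Best}}(m,n,\epsilon)\triangleq\inf_{A}\ \sup_{x\in\mathbb{R}^m}\delta(A,x),
\end{align}
where $A$ ranges over all random $n\times m$ matrices.

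We write $\sim$ for equality in distribution and $\mathcal{O}(d)$ for the orthogonal group. The $n\times m$ matrix $P=[\,I_n\ \ 0\,]$ keeps the first $n$ coordinates of a vector. Throughout, $X$ is uniform on the unit sphere of $\mathbb{R}^m$, and
\begin{align}\label{eq:beta}
B\triangleq\|PX\|^2\sim\mathsf{Beta}\left(\frac n2,\frac{m-n}{2}\right).
\end{align}
This is the usual representation of the Beta law as $\chi^2_n/(\chi^2_n+\chi^2_{m-n})$, since $X$ is distributed as a normalized standard Gaussian vector.

\begin{theorem}[Best DJL Confidence, \cite{Naor,Skorski}]\label{thm:main}
For all integers $1\leqslant n<m$ and all $0<\epsilon<1$,
\begin{align}\label{eq:value}
\delta^{\mathrm{Best}}(m,n,\epsilon)=1-\max_{\lambda}\mathbb{P}\left[(1-\epsilon)\lambda\leqslant B\leqslant(1+\epsilon)\lambda\right].
\end{align}
The maximum is attained, and every maximizer $\lambda$ is positive. For such $\lambda$, and independent uniform $U\in\mathcal{O}(n)$ and $V\in\mathcal{O}(m)$, the infimum in \eqref{eq:minmax} is attained by
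\begin{align}
A^{\mathrm{Best}}=\lambda^{-1/2}\,UPV^T.
\end{align}
\end{theorem}

\Cref{tab:proofs} compares our argument with the earlier ones.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
Work & Step (i) & Step (ii) & Lower Bound\\
\midrule
\cite{KMN} & kernel & product coordinates & order of the exponent\\
\cite{BGK} & SVD & differential forms & asymptotic constant\\
\cite{Naor} & SVD & polar coordinates & exact\\
\cite{Skorski} & SVD & Dirichlet distribution & exact\\
\midrule
\textbf{this note} & \multicolumn{2}{l}{both replaced by \eqref{eq:line} and Cram\'er--Wold} & exact\\
\bottomrule
\end{tabular}
\medskip
\caption{Lower bounds on the distortion probability that use a uniform input.}
\label{tab:proofs}
\end{table}

\begin{remark}[Prerequisites]
Besides rotation invariance and \eqref{eq:beta}, we use only the Cram\'er--Wold theorem~\cite{CW}: \emph{if random vectors $W,W'$ in $\mathbb{R}^n$ satisfy $\langle t,W\rangle\sim\langle t,W'\rangle$ for every unit vector $t$, then $W\sim W'$.} For completeness, \Cref{sec:textbook} recalls the short proofs of both textbook facts.
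\end{remark}

\begin{remark}[Average Inputs]
As in~\cite{Skorski}, the lower bound holds already for a uniformly random unit input.
\end{remark}

\subsection{Technique: Transposing the Matrix}

The lower bound comes from the following identity.

\begin{theorem}[Transposition Identity]\label{thm:transpose}
Let $A$ be any random $n\times m$ matrix with $n\leqslant m$, and let $Y$ be uniform on the unit sphere of $\mathbb{R}^n$. If $A,X,Y$ are independent, then
\begin{align}\label{eq:transpose}
\|AX\|\sim S\cdot\|PX\|,\qquad\text{where } S\triangleq\|A^TY\|.
\end{align}
\end{theorem}

The scale $S$ does not involve $X$, so the two factors are independent by construction. No assumption on the rank of $A$ is needed.

\begin{remark}[Relation to Earlier Proofs]
Written in terms of singular values, \eqref{eq:transpose} is the factorization that the earlier works reach through steps (i) and (ii). Our contribution is its direct proof in \Cref{sec:transpose}.
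\end{remark}

\subsection{Applications}

We record two by-products. Neither is needed for \Cref{thm:main}.

\subsubsection{Other Loss Functions}
Let $\ell\geqslant0$ be a Borel function. The two bounds in \Cref{sec:main}, applied with $f(s)=\mathbb{E}\,\ell(sB)$, give
\begin{align}
\inf_A\sup_{\|x\|=1}\mathbb{E}\,\ell(\|Ax\|^2)=\inf_{s\geqslant0}\mathbb{E}\,\ell(sB).
\end{align}
For $\ell(z)=(z-1)^2$ the right side is $1-(\mathbb{E}B)^2/\mathbb{E}B^2=\frac{2(m-n)}{m(n+2)}$. This is the least mean-squared error, found in~\cite{Accuracy} by Schur convexity.

\subsubsection{Necessity of Orthogonal Rows}
Every optimal $A$ satisfies $AA^T=\lambda^{-1}I_n$ almost surely. To see this, we first check that the maximizer $\lambda$ is unique (compare~\cite{Naor}). The probability in \eqref{eq:value} vanishes outside $(0,\frac1{1-\epsilon})$ and strictly decreases on $[\frac1{1+\epsilon},\frac1{1-\epsilon}]$. On $(0,\frac1{1+\epsilon})$ its derivative has the sign of
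\[
\left(\frac{1+\epsilon}{1-\epsilon}\right)^{n/2}\left(\frac{1-(1+\epsilon)\lambda}{1-(1-\epsilon)\lambda}\right)^{(m-n-2)/2}-1.
\]
The second fraction decreases from $1$ to $0$. So the expression is positive if $m-n\leqslant2$, and otherwise changes sign once, from positive to negative. In both cases there is only one maximizer.

For an optimal $A$ we have equality in \eqref{eq:lower} below, which now forces $S^2=1/\lambda$ almost surely. For almost every realization of $A$, therefore, $y^TAA^Ty=1/\lambda$ holds for almost all unit vectors $y$, and by continuity for all of them. The claim follows because $AA^T$ is symmetric.

\section{Proofs}

\subsection{Proof of \texorpdfstring{\Cref{thm:main}}{Theorem 1}}\label{sec:main}

The probability in \eqref{eq:value} is continuous in $\lambda$, positive on $(0,\frac1{1-\epsilon})$ and zero elsewhere. Hence maximizers exist and are positive. Fix one, call it $\lambda$, and put
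\[
f(s)\triangleq\mathbb{P}\left[\,|sB-1|>\epsilon\,\right],\qquad s\geqslant0.
\]
The right side of \eqref{eq:value} equals $f(1/\lambda)$. This is the minimum of $f$, by the choice of $\lambda$ and because $f(0)=1$. By homogeneity we need only consider unit inputs $x$.

\emph{Upper bound.} Since $V^Tx\sim X$, we have $\|A^{\mathrm{Best}}x\|^2=\|PV^Tx\|^2/\lambda\sim B/\lambda$. Thus $\delta(A^{\mathrm{Best}},x)=f(1/\lambda)$ for every unit $x$.

\emph{Lower bound.} Given any random matrix $A$, take $X$ and $S$ as in \Cref{thm:transpose}. Then $\|AX\|^2\sim S^2B$ with $S$ independent of $B$. A supremum is at least an average, so
\begin{align}\label{eq:lower}
\sup_{x}\delta(A,x)\ \geqslant\ \mathbb{P}\left[\,\left|\|AX\|^2-1\right|>\epsilon\,\right]\ =\ \mathbb{E}f(S^2)\ \geqslant\ f(1/\lambda).
\end{align}
The two bounds match. \qed

\subsection{Proof of \texorpdfstring{\Cref{thm:transpose}}{Theorem 2}}\label{sec:transpose}

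Rotation invariance gives $\langle v,X\rangle\sim\|v\|X_1$ for every fixed $v\in\mathbb{R}^m$, and hence for every random $v$ independent of $X$.

Let $U$ be uniform in $\mathcal{O}(n)$ and independent of $(A,X,Y)$. For any unit $t\in\mathbb{R}^n$ we have $U^Tt\sim Y$ and $\|P^Tt\|=1$. Taking first $v=A^TU^Tt$ and then $v=SP^Tt$, we obtain
\begin{align}\label{eq:line}
\langle t,UAX\rangle=\langle A^TU^Tt,X\rangle\ \sim\ SX_1\ \sim\ \langle SP^Tt,X\rangle=\langle t,SPX\rangle.
\end{align}
By the Cram\'er--Wold theorem, $UAX\sim SPX$. Now take norms. \qed

\section{Conclusion}

Seen along any one output direction, a randomly rotated matrix is a single random row, and on a uniform input only the length of that row matters. A projection scaled by the same random length therefore has the same output distribution. A random scale cannot do better than the best fixed one, which gives the exact optimum in the DJL Lemma.

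\appendix

\section{Two Textbook Facts}\label{sec:textbook}

\subsubsection{The Beta Law}
Write $X\sim G/\|G\|$ with $G$ standard Gaussian in $\mathbb{R}^m$, and put $a=\frac n2$, $b=\frac{m-n}2$. Then $B\sim\xi/(\xi+\eta)$, where $\xi=\sum_{i\leqslant n}G_i^2$ and $\eta=\sum_{i>n}G_i^2$ have joint density proportional to $\xi^{a-1}\eta^{b-1}\mathrm{e}^{-(\xi+\eta)/2}$. The substitution $(\xi,\eta)=(rz,r(1-z))$ has Jacobian $r$ in absolute value, and turns this density into $z^{a-1}(1-z)^{b-1}$ times a function of $r$. This proves \eqref{eq:beta}.

\subsubsection{The Cram\'er--Wold Theorem}
The hypothesis gives $\mathbb{E}\mathrm{e}^{\mathrm{i}\langle t,W\rangle}=\mathbb{E}\mathrm{e}^{\mathrm{i}\langle t,W'\rangle}$ for all $t\in\mathbb{R}^n$, and characteristic functions determine distributions.

Fourier analysis can be avoided in our application, because both vectors are bounded once we condition on $A$. For bounded vectors, comparing the coefficients of the equal polynomials $\mathbb{E}\langle t,W\rangle^k$ and $\mathbb{E}\langle t,W'\rangle^k$ shows that all mixed moments agree. The Weierstrass approximation theorem then gives $W\sim W'$.

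\end{document}
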